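\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nm}{\mathrel{|\!\!\sim}}
\newcommand{\tri}{\langle X\mid Y\mid Z\rangle}
\newcommand{\Con}{\ensuremath{(\mu\emptyset)}}
\newcommand{\PR}{\ensuremath{(\mu PR)}}
\newcommand{\Sym}{\ensuremath{(\mu Sym)}}
\newcommand{\Mult}{\ensuremath{(\mu\times)}}
\newcommand{\CUM}{\ensuremath{(\mu CUM)}}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\title{Symmetric preferential logics which preserve independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study choice functions $\mu$ on model sets which are preferential, preserve consistency, treat the infinitely many variables of each sort alike, and obey the law $\mu(A\times B)=\mu(A)\times\mu(B)$. Such a function preserves set independence $\tri$, for all partitions $X,Y,Z$ of the variables, iff it has a conditional form of interpolation, iff it minimizes a sum of weights in an ordered abelian group. This answers, for this class of logics, a question of Gabbay and Schlechta.

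For cumulative functions on one sort of two-valued variables, we also solve the multiplicative law by itself. Apart from classical logic, and up to exchanging the truth values, every solution has an exchange rate $r\in[1,\infty]$. Rate $1$ is minimization by counting, and rate $\infty$ is circumscription. The rate determines the solution, except for the treatment of ties when $r$ is rational and greater than $1$. Inference is in $\Theta_2^p$ for $r=1$, and $\Pi_2^p$-hard for all $r>1$.
\end{abstract}

\section{Introduction}

\subsection{Independence}

Two ways to minimize abnormality recur in non-monotonic logic, diagnosis, and theory change: by inclusion, as in circumscription, and by counting. D.~Gabbay and K.~Schlechta \cite{GS10} isolated a property they share. If $\mu$ selects the best models, and $A$, $B$ speak about disjoint sets of variables, then
\[ \mu(A\times B)=\mu(A)\times\mu(B). \]
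Thus a Swede who fails to be blond is still presumed to be tall. They translated this multiplicative law into conditions on preference relations, and obtained interpolation results from it. They did not determine which other logics obey it.

In \cite{GS11} the same authors pass to conditional set independence $\tri$, and show that this ternary relation has no finite characterization. They leave open whether applying $\mu$ to sets with $\tri$ gives an interesting form of interpolation (Section 3.1.1 there). They also leave open which preference relation is the right one when a default applies to many individuals (Section 6.7 there). We treat these questions together. A default about Swedes has one instance for each Swede, and all instances should be treated alike. With this symmetry, independence leaves very little choice.

Set independence is the embedded multivalued dependency of database theory \cite{Fag77}; see \cite{Dar97} for its use in logic. The work on syntax splitting \cite{KBB20,HKM23} concerns splittings of a base of defaults, whereas we split the evidence. Additive ranks are familiar from W.~Spohn's theory \cite{Spo88}. That replicating individuals turns separability into additivity is an old idea in social choice \cite{Smi73,You75,Piv14}, and Facts \ref{additive} and \ref{cost} below follow this tradition. Product laws for stochastic choice, with real outcome vectors given in advance, are studied in \cite{SSTW}. Minimization with weights from intervals is known in optimization \cite{YKP01,MM20}. What we believe to be new is that the ternary relation forces rankedness, and that interval weights account for all solutions of the multiplicative law in the cases described next.

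\subsection{Overview}

All our logics are preferential, consistency preserving, symmetric, and multiplicative, see Definition \ref{logic}. Their preferential structures may have copies of models.

After some examples and basic facts, we show in Theorem \ref{main-ternary} that such a logic preserves $\tri$, for partitions $X,Y,Z$ of the variables, iff it has conditional interpolation, iff it is given by additive ranks. Neither cumulativity nor rationality is assumed; both follow.

We then assume cumulativity and two truth values, and drop the ternary condition. Without copies, the logics are exactly those given by intervals of weights (Theorem \ref{main-injective}). With copies, this stays true up to ties, under an Archimedean condition (Theorem \ref{main-arch}). For a single sort of variables this condition is not needed, and we obtain a line of logics from counting to circumscription (Theorem \ref{main-line}).

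Next we show that a cumulative logic which does not preserve the ternary relation is $\Pi_2^p$-hard, provided it needs no copies or has a single two-valued sort (Theorem \ref{main-complexity}). We end with examples which show that the restrictions in Theorems \ref{main-arch} and \ref{main-line} are needed.

\subsection{Discussion of some simple examples}

Here the variables are propositional, and each one signals an abnormality. We identify a model with the set of its true variables, and write $pq$ for $\{p,q\}$.

\begin{example}\label{ex-line}
For a real number $r\geq1$ set
\begin{align*}
\mu_r(A)&:=\{\sigma\in A:\ |\sigma-\tau|\leq r\,|\tau-\sigma|\text{ for all }\tau\in A\},\\
\mu_r^-(A)&:=\{\sigma\in A:\ |\sigma-\tau|<r\,|\tau-\sigma|\text{ for all }\tau\in A-\{\sigma\}\}.
\end{align*}
Let $\mu_\infty(A)$ be the set of $\subseteq$-minimal elements of $A$.

So $\mu_1$ minimizes by counting, and $\mu_\infty$ is circumscription. In between, $\mu_r$ accepts a new abnormality in exchange for more than $r$ old ones. For instance, $\mu_2$ keeps both elements of $\{p,qq'\}$, but only the first element of $\{p,qq'q''\}$. The functions $\mu_r$ and $\mu_r^-$ differ only in the presence of a \emph{tie}, i.e., of $\sigma\neq\tau$ with $|\sigma-\tau|=r\,|\tau-\sigma|$. There are no ties if $r$ is irrational.
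\end{example}

\begin{example}\label{ex-circ}
Let $X=\{x,x'\}$, $Y=\{y\}$, $Z=\{z,z'\}$, and
\[ A:=\{xz,\ xyz,\ xyz',\ x'yz,\ x'yz'\}. \]
Once the value of $y$ is fixed, the $X$-parts and $Z$-parts can be combined freely. This is no longer so in $\mu_\infty(A)=A-\{xyz\}$, which contains $xyz'$ and $x'yz$. Thus circumscription destroys conditional independence.

Interpolation is lost with it. The formula $x\wedge y\rightarrow\neg z$ holds throughout $\mu_\infty(A)$, but no formula in $y$ alone lies between its two sides on this set.
\end{example}

\subsection{Basic definitions}

\begin{definition}
The variables are divided into \emph{sorts}. Each sort $s$ has infinitely many variables, and a finite set $K_s\neq\emptyset$ of values. For a finite set $V$ of variables, $U_V$ is the set of \emph{models} over $V$, i.e., of functions which give each variable a value of its sort. A \emph{renaming} is a sort preserving bijection between finite sets of variables. The image of a set of variables, a model, or a model set under a renaming is called a \emph{replica} of it.
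\end{definition}

\begin{notation}
In a product $A\times B$, or a tuple $(\sigma,\tau,\rho)$, the factors are always placed on pairwise disjoint sets of variables, passing to replicas if necessary. So a tuple of models is again a model. Ordered groups are abelian and totally ordered.
\end{notation}

\begin{definition}\label{logic}
Let $\mu$ assign a set $\mu(A)\subseteq A$ to each $A\subseteq U_V$, for each finite $V$. Consider the following conditions.
\begin{center}
\begin{tabular}{ll}
\Con & $A\neq\emptyset\ \Rightarrow\ \mu(A)\neq\emptyset$,\\
\PR & $A\subseteq B\ \Rightarrow\ \mu(B)\cap A\subseteq\mu(A)$,\\
\Sym & $\mu(\pi A)=\pi\mu(A)$ for all renamings $\pi$,\\
\Mult & $\mu(A\times B)=\mu(A)\times\mu(B)$,\\
\CUM & $\mu(B)\subseteq A\subseteq B\ \Rightarrow\ \mu(A)=\mu(B)$.
\end{tabular}
\end{center}
We call $\mu$ a \emph{symmetric multiplicative logic} if it satisfies the first four. It is \emph{cumulative} if it also satisfies \CUM, and \emph{classical} if $\mu(A)=A$ for all $A$.

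Formulas are Boolean combinations of atoms $v=a$. We write $\phi\nm\psi$ iff $\psi$ holds in all elements of $\mu(M(\phi))$, where $M(\phi)$ is the set of models of $\phi$ over some $V$ containing the variables of $\phi$ and $\psi$. By \Mult{} and \Con, the choice of $V$ does not matter.
\end{definition}

Condition \PR{} characterizes arbitrary preferential structures with copies \cite{Sch92}. Together with \CUM{} it gives system P \cite{KLM90}, or path independent choice \cite{AM81}. We will not need these representation results.

\begin{definition}
Write $\tau\prec\sigma$ iff $\sigma\notin\mu(\{\sigma,\tau\})$, and $\sigma\preceq\tau$ iff $\sigma\in\mu(\{\sigma,\tau\})$.
\begin{enumerate}
\item $\mu$ is \emph{injective}, or \emph{needs no copies}, iff $\mu(A)$ is always the set of $\prec$-minimal elements of $A$.
\item $\mu$ is \emph{ranked} iff it is injective and $\preceq$ is transitive.
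\item $\mu$ is \emph{additive} iff there are an ordered group $G$ and functions $w_s:K_s\to G$ such that $\mu(A)$ is always the set of $\sigma\in A$ with least rank $\sum_v w_{s(v)}(\sigma(v))$. Here $s(v)$ is the sort of $v$.
\end{enumerate}
\end{definition}

\begin{definition}[\cite{GS11}]
Let $A\subseteq U_V$, and let $X,Y,Z\subseteq V$ be pairwise disjoint. Then $\tri_A$ holds iff for all $\sigma,\tau\in A$ which agree on $Y$, some $\rho\in A$ agrees with $\sigma$ on $X\cup Y$ and with $\tau$ on $Z$.

We call the triple \emph{full} if $X\cup Y\cup Z=V$. We say that $\mu$ \emph{preserves} it if $\tri_A$ always implies $\tri_{\mu(A)}$.
\end{definition}

\section{Basic results}

From now on, $\mu$ is a symmetric multiplicative logic.

\begin{fact}\label{basic}
\begin{enumerate}
\item $\sigma\in\mu(A)$ iff $(\sigma,\rho)\in\mu(A\times\{\rho\})$. In particular, $\tau\prec\sigma$ iff $(\tau,\rho)\prec(\sigma,\rho)$.
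\item $\prec$ has no cycles. In particular, $\preceq$ is total.
\item If $\mu$ is cumulative, then $\prec$ is transitive.
\end{enumerate}
\end{fact}

\begin{proof}
(1) follows from \Mult, as $\mu(\{\rho\})=\{\rho\}$. (2) If $A$ is the set of elements of a cycle, then $\mu(A)=\emptyset$ by \PR. (3) If $\rho\prec\tau\prec\sigma$, then $\mu(\{\rho,\tau,\sigma\})=\{\rho\}$, so $\mu(\{\rho,\sigma\})=\{\rho\}$, and $\rho\neq\sigma$ by (2).
\end{proof}

The following construction supplies most of our examples.

\begin{fact}\label{weights}
Let $G$ be an ordered group, and for each sort $s$ let $W_s$ be a non-empty set of functions $K_s\to G$. Put $\sigma\in\mu(A)$ iff, for some choice of $w_v\in W_{s(v)}$ for each variable $v$, the model $\sigma$ minimizes $\sum_v w_v(\sigma(v))$ in $A$. Then $\mu$ is a cumulative symmetric multiplicative logic.
\end{fact}

\begin{proof}
For each fixed choice of weights, minimization satisfies \Con, \PR, and \CUM, and these properties pass to the union over all choices. \Sym{} is clear. For fixed weights, the minima of $A\times B$ are the pairs of minima. The weights for the two factors are chosen independently, so \Mult{} holds for the union.
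\end{proof}

\begin{definition}
Let $X,Y,Z$ range over pairwise disjoint finite sets of variables. We display the variables a formula may contain.
\begin{itemize}
\item (Int): If $\phi(X,Y)\nm\psi(Y,Z)$, then there is $\gamma(Y)$ with $\phi\vdash\gamma$ and $\gamma\nm\psi$.
\item (CInt), \emph{conditional interpolation}: Let $\theta=\phi(X,Y)\wedge\psi(Y,Z)$. If $\theta\nm\alpha(X,Y)\rightarrow\beta(Y,Z)$, then there is $\gamma(Y)$ with $\theta\nm\alpha\rightarrow\gamma$ and $\theta\nm\gamma\rightarrow\beta$.
\end{itemize}
\end{definition}

(Int) is one of the forms considered in \cite{GS10}. (CInt) says that if two parts of our knowledge communicate only through $Y$, then so do the default conclusions drawn from them.

\begin{fact}\label{cint}
$\mu$ has (CInt) iff it preserves all full triples.
\end{fact}

\begin{proof}
Let $V=X\cup Y\cup Z$. The sets $A\subseteq U_V$ with $\tri_A$ are exactly the model sets of formulas $\phi(X,Y)\wedge\psi(Y,Z)$: take for $\phi,\psi$ the two projections of $A$. So it suffices to show that $\tri_B$ holds iff every implication $\alpha(X,Y)\rightarrow\beta(Y,Z)$ true on $B$ has an interpolant $\gamma(Y)$ on $B$.

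``$\Rightarrow$'': Let $\gamma$ define the set of $Y$-parts of those elements of $B$ which satisfy $\alpha$. Suppose $(x',y,z')\in B$ satisfies $\gamma$. Then some $(x,y,z)\in B$ satisfies $\alpha$, and $(x,y,z')\in B$. So $(y,z')$ satisfies $\beta$.

``$\Leftarrow$'': Suppose $(x,y,z),(x',y,z')\in B$, but $(x,y,z')\notin B$. Let $\alpha$ be true just at $(x,y)$, and $\beta$ false just at $(y,z')$. Then $\alpha\rightarrow\beta$ holds on $B$, but an interpolant would have to be both true and false at $y$.
\end{proof}

\section{The ternary relation forces additive ranks}

We come to our first main result.

\begin{theorem}\label{main-ternary}
For a symmetric multiplicative logic $\mu$, the following are equivalent.
\begin{enumerate}
\item $\mu$ preserves all full triples.
\item $\mu$ has conditional interpolation.
\item $\mu$ is ranked.
\item $\mu$ is additive.
\end{enumerate}
\end{theorem}

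\subsection{Discussion}

In Example \ref{ex-circ}, dropping $y$ is an improvement, but the neutral exchange of $z'$ for $z$ blocks it. Fact \ref{transfer} says that such blocking always destroys a triple, even if the improvement is achieved only by several models together, as can happen with copies. Once blocking is excluded, copies and failures of rankedness both lead to symmetric sets without any minimal element.

\subsection{From independence to rankedness}

\begin{fact}\label{transfer}
Let $\mu$ preserve full triples, $\sigma\in B-\mu(B)$, and $\xi\preceq\eta$. Set $C:=(B\times\{\xi\})\cup\{(\sigma,\eta)\}$. Then $(\sigma,\eta)\notin\mu(C)$.
\end{fact}

\begin{proof}
Let $O:=\{\xi,\eta\}$, and
\[ C^+:=(B\times\{\xi\}\times\{\xi\})\ \cup\ (\{\sigma\}\times O\times O). \]
Let $Y,X,Z$ be the variables of the first, second, and third factor. The part of $C^+$ over $\sigma$ is $O\times O$, and over any other element of $B$ it is a single point. So $\tri$ holds in $C^+$, and thus in $\mu(C^+)$.

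Suppose $(\sigma,\eta)\in\mu(C)$. As $\xi\in\mu(O)$, we have $(\sigma,\eta,\xi)\in\mu(C\times O)$. As $C^+\subseteq C\times O$, \PR{} gives $(\sigma,\eta,\xi)\in\mu(C^+)$. Exchanging $X$ and $Z$ maps $C^+$ onto itself, so $(\sigma,\xi,\eta)\in\mu(C^+)$, too. Combining the two models gives $(\sigma,\xi,\xi)\in\mu(C^+)$. By \PR, this model is in $\mu(B\times\{\xi\}\times\{\xi\})$. So $\sigma\in\mu(B)$, a contradiction.
\end{proof}

\begin{fact}\label{smooth}
Let $\mu$ preserve full triples.
\begin{enumerate}
\item If $\sigma\in B-\mu(B)$, then $\tau\prec\sigma$ for some $\tau\in\mu(B)$. Thus $\mu$ is injective.
\item The following condition holds:
\begin{equation}\tag{T}
\tau\prec\sigma\ \text{ and }\ \xi\preceq\eta\quad\Rightarrow\quad(\tau,\xi)\prec(\sigma,\eta).
\end{equation}
\end{enumerate}
\end{fact}

\begin{proof}
(1) Suppose $\sigma\preceq\tau$ for all $\tau\in\mu(B)$. Consider the cross
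\[ D:=(B\times\{\sigma\})\cup(\{\sigma\}\times B), \]
and let $\tau\in B$.

Case 1: $\tau\notin\mu(B)$. Then $(\sigma,\tau)\notin\mu(\{\sigma\}\times B)$.

Case 2: $\tau\in\mu(B)$. Then $(\sigma,\tau)\notin\mu((B\times\{\sigma\})\cup\{(\sigma,\tau)\})$, by Fact \ref{transfer} with $\xi:=\sigma$ and $\eta:=\tau$.

In both cases $(\sigma,\tau)\notin\mu(D)$ by \PR, and then $(\tau,\sigma)\notin\mu(D)$ by \Sym. So $\mu(D)=\emptyset$, a contradiction. It follows that all $\prec$-minimal elements of $B$ are in $\mu(B)$. The converse holds by \PR.

(2) Apply Fact \ref{transfer} to $B=\{\sigma,\tau\}$, so $C=\{(\sigma,\xi),(\tau,\xi),(\sigma,\eta)\}$. Neither $(\sigma,\eta)$ nor $(\sigma,\xi)$ is in $\mu(C)$. Now use (1).
\end{proof}

\begin{fact}\label{trans}
If (T) holds, then $\preceq$ is transitive.
\end{fact}

\begin{proof}
Suppose $\sigma\preceq\rho\preceq\tau$, but $\tau\prec\sigma$. Applying (T) twice gives $(\tau,\sigma,\rho)\prec(\sigma,\rho,\tau)$. Permuting the three replicas cyclically, we obtain
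\[ (\sigma,\rho,\tau)\prec(\rho,\tau,\sigma)\prec(\tau,\sigma,\rho)\prec(\sigma,\rho,\tau), \]
which contradicts Fact \ref{basic}.
\end{proof}

\subsection{From rankedness to additivity}

\begin{fact}\label{additive}
If $\mu$ is ranked, then it is additive.
\end{fact}

\begin{proof}
Now $\preceq$ is a total preorder on each $U_V$. Let $\sim$ be its equivalence relation. If $\tau$ results from $\sigma$ by exchanging the values of two variables of the same sort, then $\sigma\sim\tau$ by \Sym{} and \Con. Let $\#\sigma:=\sum_v(s(v),\sigma(v))$, taken in the free abelian group on the pairs $(s,a)$ with $a\in K_s$. By transitivity, $\#\sigma=\#\tau$ implies $\sigma\sim\tau$, for $\sigma,\tau$ over the same variables.

Whether $\sigma\preceq\tau$ holds depends only on $\#\tau-\#\sigma$. For if $\#\tau-\#\sigma=\#\tau'-\#\sigma'$, then $(\tau,\sigma')\sim(\sigma,\tau')$, and so
\[ \sigma\preceq\tau\iff(\sigma,\sigma')\preceq(\tau,\sigma')\iff(\sigma,\sigma')\preceq(\sigma,\tau')\iff\sigma'\preceq\tau'. \]

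The differences $\#\tau-\#\sigma$, for $\sigma,\tau$ over the same variables, form a group $H$. Let $P$ consist of those with $\sigma\preceq\tau$. Then $P\cup-P=H$. Moreover $P+P\subseteq P$, as $\sigma\preceq\tau$ and $\sigma'\preceq\tau'$ give $(\sigma,\sigma')\preceq(\tau,\sigma')\preceq(\tau,\tau')$. So $P$ makes $G:=H/(P\cap-P)$ an ordered group. Fix $a_s\in K_s$, and let $w_s(a)$ be the class of $(s,a)-(s,a_s)$. Then the rank of $\tau$ minus the rank of $\sigma$ is the class of $\#\tau-\#\sigma$, and this is $\geq0$ iff $\sigma\preceq\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-ternary}]
$(1)\Leftrightarrow(2)$ is Fact \ref{cint}, $(1)\Rightarrow(3)$ follows from Facts \ref{smooth} and \ref{trans}, and $(3)\Rightarrow(4)$ is Fact \ref{additive}.

$(4)\Rightarrow(1)$: Let $\tri_A$ be full, and $(x,y,z),(x',y,z')\in\mu(A)$. Then $(x,y,z')$ and $(x',y,z)$ are in $A$, and their ranks add up to twice the least rank in $A$. So both have least rank.
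\end{proof}

\subsection{Consequences}

It is not possible to ask for much more than Theorem \ref{main-ternary} gives.

\begin{corollary}\label{nomore}
A symmetric multiplicative logic is classical if
\begin{enumerate}
\item it preserves all triples, full or not, or
\item it has both (CInt) and (Int).
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $\mu$ is additive. If it is not classical, then $w_s(a)<w_s(b)$ for some $s,a,b$. We use only variables of sort $s$.

(1) Let $O:=\{(a,b),(b,a)\}$, and let $A$ consist of the $(x,z,a)$ with $x=z$ and the $(x,z,b)$ with $x\neq z$, where $x,z\in O$. Then $\langle X\mid\emptyset\mid Z\rangle$ holds in $A$ for the first two factors, but in $\mu(A)$ they are equal.

(2) Let $\phi$ define $\{(b,a,a),(a,b,b)\}$ over $v_1,v_2,v_3$. Then $\phi\nm v_1=b$. Any $\gamma(v_1)$ with $\phi\vdash\gamma$ admits the value $a$, so $\gamma\nm v_1=b$ fails.
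\end{proof}

\begin{remark}
Theorem \ref{main-ternary} also covers polyadic predicates. Let the variables be the ground atoms of predicates of positive arity over an infinite set of individuals. Let two atoms have the same sort if a permutation of the individuals maps one to the other. It suffices to assume \Sym{} for renamings induced by such permutations.

Indeed, we may take all replicas over disjoint sets of individuals. The only step which then needs another renaming is the exchange of two values in Fact \ref{additive}. If the two atoms $v,v'$ share no individual, a permutation exchanges them. So the exchange preserves $\sim$ over $\{v,v'\}$, and by Fact \ref{basic} over any larger set. Otherwise, write it as three exchanges with an atom of the same sort about new individuals.
\end{remark}

\section{Structures without copies}

We now drop the ternary condition and assume cumulativity instead. First we describe the relation $\prec$.

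\begin{definition}
A \emph{change} is a triple $(s,a,b)$ with $a\neq b$ in $K_s$. A \emph{move} is a finite multiset of changes. The move from $\sigma$ to $\tau$ has one change $(s(v),\sigma(v),\tau(v))$ for each $v$ on which they differ. By \Sym{} and Fact \ref{basic}, this move determines whether $\tau\prec\sigma$. If $\tau\prec\sigma$, we call the move \emph{improving}.
\end{definition}

\begin{fact}\label{cost}
Let $\mu$ be cumulative. There are an ordered group $G$ and an additive \emph{cost} function $c$ from moves to $G$ such that $m$ is improving iff $c(m)<0$. Moreover, $c(s,a,b)+c(s,b,a)\geq0$.
\end{fact}

\begin{proof}
Let $\mathcal S$ be the set of improving moves, and $\mathcal N$ the set of the others, so $0\in\mathcal N$. Both sets are closed under addition. For $\mathcal S$, this follows from $(\tau,\tau')\prec(\tau,\sigma')\prec(\sigma,\sigma')$ and transitivity. For $\mathcal N$, note that $\sigma\preceq\tau$ and $\sigma'\preceq\tau'$ give $(\sigma,\sigma')\in\mu(\{\sigma,\tau\}\times\{\sigma',\tau'\})$, and use \PR.

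Let $F$ be the free abelian group on the changes. The set $\{n-m:n\in\mathcal N,\ m\in\mathcal S\cup\{0\}\}$ is a submonoid of $F$. It is disjoint from $\mathcal S$, since $n-m\in\mathcal S$ would give $n\in\mathcal S$. By Zorn's Lemma, extend it to a maximal submonoid $P$ disjoint from $\mathcal S$.

Then $P\cup-P=F$. Otherwise there are $x\in F$, $p,p'\in P$, and $k,k'\geq1$ with $p+kx\in\mathcal S$ and $p'-k'x\in\mathcal S$, and so $k'p+kp'\in P\cap\mathcal S$. Let $c$ be the quotient map onto $G:=F/(P\cap-P)$, ordered by $P$. We have $c\geq0$ on $\mathcal N\subseteq P$, and $c<0$ on $\mathcal S\subseteq F-P$.

Finally, $(s,a,b)+(s,b,a)$ is the move from $(a,b)$ to $(b,a)$, and also the move back. So it is not improving.
\end{proof}

We write $c(\sigma,\tau)$ for the cost of the move from $\sigma$ to $\tau$. If all $K_s$ are $\{0,1\}$, we call the variables \emph{two-valued}, and identify models with sets, as in Example \ref{ex-line}.

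\begin{definition}
Let the variables be two-valued. An \emph{interval logic} is given by an ordered group and elements $l_s\leq u_s$ for each sort. It puts $\sigma\in\mu(A)$ iff $\sigma$ minimizes $\sum_{v\in\sigma}w_v$ in $A$, for some weights $w_v\in[l_{s(v)},u_{s(v)}]$.
\end{definition}

\begin{theorem}\label{main-injective}
For two-valued variables of any sorts, the injective cumulative symmetric multiplicative logics are exactly the interval logics.
\end{theorem}

\begin{proof}
Given the intervals, the largest possible value of $\sum_{v\in\tau}w_v-\sum_{v\in\sigma}w_v$ is
\begin{equation}\tag{$*$}
c(\sigma,\tau)=\sum_{v\in\tau-\sigma}u_{s(v)}-\sum_{v\in\sigma-\tau}l_{s(v)}.
\end{equation}
It is attained for all $\tau$ at once, by taking the lower ends on $\sigma$ and the upper ends elsewhere. So $\sigma\in\mu(A)$ iff $c(\sigma,\tau)\geq0$ for all $\tau\in A$. Thus interval logics are injective, and Fact \ref{weights} gives the other properties.

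Conversely, take $c$ from Fact \ref{cost}, and set $u_s:=c(s,0,1)$, $l_s:=-c(s,1,0)$. Then $l_s\leq u_s$, and $(*)$ holds. If $\mu$ is injective, it is therefore the interval logic just described.
\end{proof}

\section{Structures with copies}

In this section, $\mu$ is cumulative and the variables are two-valued.

\subsection{Discussion}

With copies, a model may survive each of its competitors separately, and still be eliminated by all of them together. So $\prec$ need not determine $\mu$. The multiplicative law excludes this when the competitors change disjoint sets of variables. The problem is that they may overlap.

Think of such a set of competitors as an offer: we may take a step downwards, but an opponent chooses which one. We will make the same offer many times, on suitable replicas, so that the total change falls into disjoint blocks, whatever he chooses. If no block is an improvement, this contradicts the multiplicative law.

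\subsection{A game}

\begin{definition}
Fix a finite set $W$ of variables. An \emph{offer} at $\tau\in U_W$ is a set $O\subseteq U_W$ with $\tau\notin\mu(O\cup\{\tau\})$. In each round, the proponent makes an offer at the current model, and the opponent picks the next model from it. The proponent \emph{forces} $T\subseteq U_W$ from $\sigma$ if she has a strategy under which every play from $\sigma$ ends in $T$, after a finite positive number of rounds.
\end{definition}

By \Sym{} and Fact \ref{basic}, an offer can be repeated on any variables which have the right sorts and current values, leaving the others unchanged. An improving move is an offer with one element.

\begin{fact}\label{game}
If $\sigma\in T$ and the proponent forces $T$ from $\sigma$, then $\sigma\notin\mu(T)$.
\end{fact}

\begin{proof}
Let $B$ consist of $T$ and all models which occur in plays following her strategy. At $\sigma$, and at each element of $B-T$, she makes an offer contained in $B$. By \PR, $\mu(B)\subseteq T-\{\sigma\}$. By \CUM, $\mu(T)=\mu(B)$.
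\end{proof}

\subsection{The Archimedean case}

\begin{definition}
$\mu$ is \emph{Archimedean} iff there is an improving move $g$ such that, for every change $e$, the move $e+kg$ is improving for some natural number $k$.
\end{definition}

\begin{theorem}\label{main-arch}
Let $\mu$ be an Archimedean cumulative symmetric multiplicative logic on two-valued variables of any sorts. Then there are real numbers $l_s\leq u_s$, not all $0$, such that the following hold for all $\sigma\in A$, where $c$ is defined by $(*)$.
\begin{enumerate}
\item If $c(\sigma,\tau)<0$ for some $\tau\in A$, then $\sigma\notin\mu(A)$.
\item If $c(\sigma,\tau)>0$ for all $\tau\in A-\{\sigma\}$, then $\sigma\in\mu(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Real costs.} Let $c_0$ be the cost function of Fact \ref{cost}, and $h:=-c_0(g)>0$. Each $c_0(s,a,b)$ is bounded above by a multiple of $h$. As $c_0(s,a,b)\geq-c_0(s,b,a)$, it is also bounded below by one. On the subgroup of elements bounded in this way, $x\mapsto\inf\{p/q:p\in\mathbb Z,\ q\geq1,\ qx\leq ph\}$ is the usual weakly increasing homomorphism to $\mathbb R$. Composing it with $c_0$ gives a real cost function $c$ with $c(g)=-1$. Moves of negative cost are improving, and moves of positive cost are not. Set $u_s:=c(s,0,1)$ and $l_s:=-c(s,1,0)$. Then (1) holds by \PR.

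For (2), let $A=\{\sigma,\tau_1,\ldots,\tau_k\}\subseteq U_V$ with $c(\sigma,\tau_i)>0$ for all $i$, and suppose $\sigma\notin\mu(A)$. Let $d_i$ be the set of variables on which $\tau_i$ differs from $\sigma$. By Fact \ref{basic}, we may assume $V=d_1\cup\ldots\cup d_k$. Let $C$ bound the absolute costs of all changes of variables in $V$. Choose natural numbers $N$ and $t$ with
\[ N\,c(\sigma,\tau_i)>1\ \text{ for all }i,\qquad t>N\,C\,k\,|V|\,(N+k). \]

\emph{The target.} Let $J:=\lceil(t+1)/N\rceil$. For each $i\leq k$ and $v\in d_i$, take a \emph{queue} $Q_{i,v}$ of $JN$ new variables of the sort of $v$, all with initial value $\sigma(v)$. For $j\leq J$, the \emph{block} $(i,j)$ consists of the variables in positions $(j-1)N+1,\ldots,jN$ of all queues $Q_{i,v}$, $v\in d_i$, and of a \emph{reserve}. The reserve is a further set of new variables, with initial values chosen so that flipping all of them is the move $g$.

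Let $\sigma_0$ be the initial model, and $T$ the set of models obtained from it by flipping any union of blocks. Flipping the block $(i,j)$ costs $Nc(\sigma,\tau_i)-1>0$, so it is not improving. As $T$ is a product of two-element sets, one for each block, \Mult{} gives $\sigma_0\in\mu(T)$. We show that the proponent forces $T$ from $\sigma_0$, which contradicts Fact \ref{game}.

\emph{The first $t$ rounds.} In each of them, she offers a replica of $\{\tau_1,\ldots,\tau_k\}$. Let $n_i$ be the number of times the opponent has picked $\tau_i$ so far. The flipped variables of $Q_{i,v}$ will form an initial segment, of length $f_{i,v}$ say. She maintains, for all $v\in V$,
\begin{equation}\tag{$**$}
\sum_{i:\,v\in d_i}f_{i,v}=\sum_{i:\,v\in d_i}n_i,\qquad f_{i,v}\leq n_i+1\ \text{ whenever }v\in d_i.
\end{equation}
By the equation, for each $v$ there is $i(v)$ with $v\in d_{i(v)}$ and $f_{i(v),v}\leq n_{i(v)}$. She lets the first unflipped variable of $Q_{i(v),v}$ play the role of $v$. These variables are distinct, and have the values $\sigma(v)$, so the offer can be made. If the opponent picks $\tau_j$, then $n_j$ grows by $1$, and so does $f_{i(v),v}$ for each $v\in d_j$. Thus $(**)$ is preserved. Note that $(**)$ implies $f_{i,v}\geq n_i-k$.

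\emph{The last round.} Let $b_i:=\lceil(n_i+1)/N\rceil$, and consider the blocks $(i,j)$ with $j\leq b_i$. By $(**)$ they contain all flipped variables. As $b_iN\leq n_i+N$, they contain at most $N+k$ unflipped variables of each queue. They also contain $\sum_ib_i\geq t/N$ reserves, all untouched. So flipping all their unflipped variables costs at most
\[ C\,k\,|V|\,(N+k)-t/N<0. \]
This move is improving. She offers it, and the play ends in $T$.
\end{proof}

\subsection{One sort: the cases to consider}

We come to our second main result. Recall $\mu_r$, $\mu_r^-$, and $\mu_\infty$ from Example \ref{ex-line}.

\begin{theorem}\label{main-line}
Let $\mu$ be a cumulative symmetric multiplicative logic on one sort of two-valued variables, and not classical. After exchanging $0$ and $1$ if necessary, there is a unique \emph{rate} $r\in[1,\infty]$ such that:
\begin{enumerate}
\item If $r=1$, $r=\infty$, or $r$ is irrational, then $\mu=\mu_r$.
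\item If $r>1$ is rational, then $\mu_r^-(A)\subseteq\mu(A)\subseteq\mu_r(A)$ for all $A$. If, in addition, $\mu$ is injective, then $\mu=\mu_r$ or $\mu=\mu_r^-$.
\end{enumerate}
Conversely, all $\mu_r$ with $1\leq r\leq\infty$, and all $\mu_r^-$ with $1<r<\infty$, are injective cumulative symmetric multiplicative logics.
\end{theorem}

Look first at a single variable. If $\mu(\{0,1\})=\{0,1\}$, then $\mu(U_V)=U_V$ by \Mult, and $\mu$ is classical by \PR. So we may assume $0\prec1$. Then \emph{dropping} a variable from $1$ to $0$ is improving, and so is dropping several. There are two cases.
\begin{itemize}
\item[(A)] \emph{Raising} one variable from $0$ to $1$ and dropping $n$ others is improving for some $n$. Then $\mu$ is Archimedean.
\item[(B)] There is no such $n$.
\end{itemize}

\subsection{Solution of the cases}

In case (B), the last round of the previous proof is not available, since no reserve can pay for a raise. The opponent has to be made to repair the damage himself.

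\begin{fact}\label{circ}
In case (B), $\mu=\mu_\infty$.
\end{fact}

\begin{proof}
As dropping is improving, $\mu(A)\subseteq\mu_\infty(A)$. For disjoint finite sets $P\neq\emptyset$ and $Q$ of variables, let
\[ A(P,Q):=\{Q\}\cup\{\{p\}:p\in P\}\ \subseteq\ U_{P\cup Q}. \]
We show $Q\in\mu(A(P,Q))$ by induction on $|P|$. For $|P|=1$ this is (B).

Suppose the claim holds for $|P|=k$ and all $Q$, but fails for $|P|=k+1$ and $|Q|=n$. Then, at any model, the proponent can offer any $k+1$ false variables \emph{against} any $n$ true ones: the latter are all dropped, and the opponent raises one of the former.

Take pairwise disjoint sets $P_0,Q_0,\ldots,P_{k+1},Q_{k+1}$ with
\[ |P_0|=k,\quad|Q_0|=n,\qquad P_i=\{p_i\},\quad|Q_i|=n^2\quad(1\leq i\leq k+1). \]
Let $T:=A(P_0,Q_0)\times\ldots\times A(P_{k+1},Q_{k+1})$ and $\sigma_0:=Q_0\cup\ldots\cup Q_{k+1}$. By the induction hypothesis, (B), and \Mult, we have $\sigma_0\in\mu(T)$. But the proponent forces $T$ from $\sigma_0$, as follows.
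\begin{enumerate}
\item She offers $\{p_1,\ldots,p_{k+1}\}$ against $Q_0$. The opponent raises some $p_i$.
\item As long as $P_0$ is all false and some $q\in Q_0$ is false, she offers $P_0\cup\{q\}$ against $n$ variables of $Q_i$ which are still true. The opponent either restores $q$, or raises a variable of $P_0$. So there are at most $n$ such rounds, and $Q_i$ is big enough.
\item On $P_0\cup Q_0$, the current model now either equals $Q_0$ or contains an element of $P_0$. On $P_i\cup Q_i$ it contains $p_i$, and elsewhere it is unchanged. So it is a superset of an element of $T$. She drops the surplus, if there is any.
\end{enumerate}
This contradicts Fact \ref{game}, and the claim follows.

Now let $A\subseteq U_V$, and suppose $\sigma\in\mu_\infty(A)-\mu(A)$. The proponent offers $A-\{\sigma\}$ at $\sigma$. The model picked contains some $p\notin\sigma$, and she drops its other elements, if any. So she forces $A(V-\sigma,\sigma)$ from $\sigma$. By Fact \ref{game}, this contradicts the claim.
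\end{proof}

\begin{proof}[Proof of Theorem \ref{main-line}]
Case (B) gives $r=\infty$. In case (A), apply Theorem \ref{main-arch}, with a single drop as $g$. The interval is then $[1,r]$ for some real $r\geq1$, and the theorem says
\[ \mu_r^-(A)\subseteq\mu(A)\subseteq\mu_r(A). \]
The rate is unique, since it is the infimum of $j/i$ over all improving moves with $i\geq1$ raises and $j$ drops. If $r$ is irrational, the two bounds coincide.

Let $r=1$, let $k$ be the least size of an element of $A\subseteq U_V$, and let $B:=\{\tau\in U_V:|\tau|\geq k\}$. Then $\mu(B)$ is a non-empty set of models of size $k$. By \Sym{} it contains all of them. By \PR, $\mu_1(A)\subseteq\mu(A)$.

Let $r>1$ be rational. The moves which are ties are the positive multiples of one move. By Fact \ref{cost}, either all or none of them are improving. So an injective $\mu$ is $\mu_r^-$ or $\mu_r$.

For the converse, use Theorem \ref{main-injective}. The interval is $[1,r]$ for $\mu_r$, it is $[1,r-\varepsilon]$ with $\varepsilon>0$ infinitesimal for $\mu_r^-$, and $[1,\Omega]$ with $\Omega$ infinite for $\mu_\infty$.
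\end{proof}

\section{The two ends of the line}

\subsection{Interpolation}

Each form of interpolation singles out one of the two traditional notions of minimality. That circumscription has interpolation is known, see \cite{Ami02,GS10}.

\begin{corollary}
Let $\mu$ be a cumulative symmetric multiplicative logic on one sort of two-valued variables, with $0\prec1$.
\begin{enumerate}
\item $\mu$ has (CInt) iff it is minimization by counting.
\item $\mu$ has (Int) iff it is circumscription.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) is Theorem \ref{main-ternary}.

(2) For $\mu_\infty$, let $\gamma$ define the projection of $M(\phi)$ to $Y$. If $y$ is minimal in this projection, take an extension of $y$ in $M(\phi)$, and a minimal model of $\phi$ below it. This model still extends $y$. Hence every minimal model of $\gamma$ over $Y\cup Z$ is the restriction of a minimal model of $\phi$, and so $\gamma\nm\psi$.

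If the rate $r$ is finite, take $n>r$, and let $\phi$ define $\{p,\ q_1\ldots q_n\}$. Then $\phi\nm p$. The only classical consequences of $\phi$ in $p$ alone are tautologies, and from these $\mu$ infers $\neg p$.
\end{proof}

\subsection{Complexity}

The \emph{inference problem} of a fixed logic is to decide, given $\phi$ and $\psi$, whether $\phi\nm\psi$. Recall that $\Theta_2^p$ is polynomial time with one round of parallel NP queries. For circumscription the problem is $\Pi_2^p$-complete \cite{EG93}, and we use the saturation technique of that proof.

\begin{theorem}\label{main-complexity}
Let $\mu$ be a cumulative symmetric multiplicative logic with finitely many sorts.
\begin{enumerate}
\item If $\mu$ preserves full triples, and $\prec$ is decidable in polynomial time, then its inference problem is in $\Theta_2^p$.
\item If $\mu$ does not preserve full triples, and is injective or has just one sort of two-valued variables, then its inference problem is $\Pi_2^p$-hard.
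\end{enumerate}
\end{theorem}

\begin{proof}
(1) The rank of $\sigma$ depends only on $\#\sigma$, which has polynomially many possible values. Ask for each value whether $\phi$, and whether $\phi\wedge\neg\psi$, has such a model. Then compare the ranks.

(2) We need two gadgets. A \emph{slot} is a replica of a pair $\tau\prec\sigma$. It is \emph{high} in state $\sigma$ and \emph{low} in state $\tau$. A \emph{switch} is a replica of a pair of models such that passing between them is costly in both directions.

If $\mu$ is injective, then it is not ranked, by Theorem \ref{main-ternary}. So (T) fails, by Fact \ref{trans}. With $c$ from Fact \ref{cost}, this gives $\sigma,\tau,\xi,\eta$ with
\[ \delta:=-c(\sigma,\tau)>0,\qquad c(\xi,\eta)\geq0,\qquad c(\eta,\xi)\geq\delta. \]
Take $(\xi,\eta)$ and $(\eta,\xi)$ as the states of a switch. Turning a switch costs at least $\delta$, and lowering a slot gains $\delta$.

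If there is one two-valued sort, then $\mu$ has a rate $r>1$. A slot is one variable, and a switch has the states $(0,1)$ and $(1,0)$. For finite $r$, turning a switch costs $r-1$, and lowering a slot gains $1$.

Let $\forall x_1\ldots x_n\exists z_1\ldots z_m\,\chi$ be given. Choose $N$, linear in $m$, such that turning $N$ switches costs more than lowering $m+1$ slots gains; for $r=\infty$ take $N=1$. Code each $x_i$ by $N$ switches in the same state. Take two slots for each $z_j$, and one more slot, the \emph{flag}. Let $\phi$ say that the switches code some $x$, and that either
\begin{itemize}
\item all slots are high, or
\item the flag is low, exactly one slot of each pair is low, and the $z$ coded in this way satisfies $\chi(x,z)$.
\end{itemize}
Let $\rho_x$ be the model of the first kind which codes $x$. If $\chi(x,z)$ holds for some $z$, then lowering the corresponding slots is improving, so $\rho_x\notin\mu(M(\phi))$. Otherwise, every other model of $\phi$ differs from $\rho_x$ in at least $N$ switches and at most $m+1$ slots. So the move to it has positive cost or, for $r=\infty$, raises a variable. Then $\rho_x\in\mu(M(\phi))$, by injectivity or by Theorem \ref{main-line}. Hence the given sentence is true iff $\phi\nm$ ``the flag is low''.
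\end{proof}

\section{Examples and comments}

\subsection{The restrictions are needed}

In the first two examples, $\mu(A)$ is the set of elements not \emph{rejected} in $A$. Rejection will be invariant under renaming, and will persist when $A$ grows. So \Sym{} and \PR{} hold. For \CUM{} it then suffices to show that any $\sigma$ rejected in $B$ is rejected in $\mu(B)\cup\{\sigma\}$.

\begin{example}\label{ex-ties}
Copies can decide ties in Theorem \ref{main-line}.

Let $c(\sigma,\tau):=2|\tau-\sigma|-|\sigma-\tau|$. Call $\tau\neq\tau'$ \emph{twins} for $\sigma$ if $c(\sigma,\tau)=c(\sigma,\tau')=0$ and $\tau\cap\sigma=\tau'\cap\sigma$. Reject $\sigma$ in $A$ iff $A$ contains some $\tau$ with $c(\sigma,\tau)<0$, or twins for $\sigma$. Then $qq'$ survives $p$ and $p'$ separately, but is rejected in $\{qq',p,p'\}$. So $\mu$ is not injective.

Witnesses of a rejection have fewer elements than $\sigma$, which gives \Con. If $\sigma_1$ and $\sigma_2$ are not rejected in $A_1$ and $A_2$, then a move from $(\sigma_1,\sigma_2)$ in $A_1\times A_2$ has cost $\geq0$, and cost $0$ only if both parts have. So twins in the product would give twins in a factor. Conversely, a rejection in a factor gives one in the product. Thus \Mult{} holds.

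For \CUM, note that $c(\sigma,\rho)\leq c(\sigma,\tau)+c(\tau,\rho)$, with equality only if no variable is flipped twice. Let $\sigma$ be rejected in $B$. If there are $\tau\in B$ with $c(\sigma,\tau)<0$, then a smallest such $\tau$ is in $\mu(B)$. Otherwise, take twins $\tau,\tau'$ for $\sigma$ of least size. If $\tau$, say, were rejected, this could only be by twins $\rho,\rho'$ for $\tau$. Both would have cost $0$ from $\sigma$, with no variable flipped twice. Then $\rho\cap\sigma=\rho\cap\tau\cap\sigma=\rho'\cap\sigma$, so they would be smaller twins for $\sigma$. Hence $\tau,\tau'\in\mu(B)$.
\end{example}

\begin{example}
Fact \ref{circ} fails for two sorts.

Let $J$ be one of two sorts of two-valued variables. For $j\in\sigma\cap J$, set $A_{\sigma,j}:=\{\tau\in A:\tau\cap J\subseteq\sigma-\{j\}\}$. Reject $\sigma$ in $A$ iff
\begin{itemize}
\item[(i)] $A$ contains a proper subset of $\sigma$, or
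\item[(ii)] some $A_{\sigma,j}$ is non-empty, and $\bigcap A_{\sigma,j}\subseteq\sigma$.
\end{itemize}
Then $\prec$ is proper inclusion, just as for circumscription. But for $j\in J$ and $p,p'\notin J$, the model $j$ is rejected in $\{j,p,p'\}$.

Each of (i) and (ii) holds in a product iff it holds in one of the factors, so we have \Mult. Given $\tau\in B$ and any variable $p\notin\tau$, consider the $\rho\in B$ with $\rho\cap J\subseteq\tau$ and $p\notin\rho$. One of them with lexicographically least $(|\rho\cap J|,|\rho|)$ cannot be rejected. This gives \Con, and shows that (ii) passes from $B$ to $\mu(B)\cup\{\sigma\}$. If $\sigma$ is rejected by (i), take a $\subseteq$-minimal $\tau\subset\sigma$ in $B$. Either $\tau\in\mu(B)$, or (ii) holds for $\tau$, and then also for $\sigma$. So \CUM{} holds.
\end{example}

\begin{example}
Theorem \ref{main-arch} does not extend to three values.

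In Fact \ref{weights}, take one sort with values $0,1,2$ and the two weight functions $a\mapsto a$ and $a\mapsto2-a$. Add a two-valued sort with the single weight function $a\mapsto a$, which makes the logic Archimedean. If a drop in the second sort costs $-1$, then in the first sort the changes from $1$ to $0$ and from $1$ to $2$ both cost $1$. Still, $1\notin\mu(\{0,1,2\})$.
\end{example}

\subsection{Comments}

\begin{enumerate}
\item Symmetry cannot be omitted from Theorem \ref{main-ternary}. Minimizing in a linear order preserves all triples, as the result is a single model. By \cite{KPS59}, there are linear orders on five propositional variables which are multiplicative, but not given by weights.

\item Theorem \ref{main-line} applies to theory update. Take an update operator in the sense of \cite{KM91}, defined for all finite propositional languages. Suppose it is multiplicative, and invariant under renaming variables and under exchanging the truth values of any variable. It is determined by how it updates the model with all variables false, and this is an injective cumulative logic with $0\prec1$. So it is one of the $\mu_r$ or $\mu_r^-$, applied to the set of changed variables. The two ends are the operators of Forbus \cite{For89} and Winslett \cite{Win88}.

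\item Two questions remain open. We have not classified the ways in which copies can decide ties at a rational rate $r>1$, of which Example \ref{ex-ties} is one. And we do not know whether Theorem \ref{main-complexity}~(2) holds for all cumulative symmetric multiplicative logics.
\end{enumerate}

\begin{thebibliography}{HKM23}

\bibitem[AM81]{AM81} M.~A. Aizerman, A.~V. Malishevski, General theory of best variants choice: some aspects, IEEE Transactions on Automatic Control 26, 1981.

\bibitem[Ami02]{Ami02} E.~Amir, Interpolation theorems for nonmonotonic reasoning systems, JELIA 2002.

\bibitem[Dar97]{Dar97} A.~Darwiche, A logical notion of conditional independence: properties and applications, Artificial Intelligence 97, 1997.

\bibitem[EG93]{EG93} T.~Eiter, G.~Gottlob, Propositional circumscription and extended closed-world reasoning are $\Pi_2^p$-complete, Theoretical Computer Science 114, 1993.

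\bibitem[Fag77]{Fag77} R.~Fagin, Multivalued dependencies and a new normal form for relational databases, ACM Transactions on Database Systems 2, 1977.

\bibitem[For89]{For89} K.~Forbus, Introducing actions into qualitative simulation, IJCAI 1989.

\bibitem[GS10]{GS10} D.~Gabbay, K.~Schlechta, Conditionals and modularity in general logics, arXiv:1005.5242.

\bibitem[GS11]{GS11} D.~Gabbay, K.~Schlechta, Equilibria und weiteres Heiteres II, arXiv:1108.3033.

\bibitem[HKM23]{HKM23} J.~Heyninck, G.~Kern-Isberner, T.~Meyer, J.~Haldimann, C.~Beierle, Conditional syntax splitting for non-monotonic inference operators, AAAI 2023.

\bibitem[KBB20]{KBB20} G.~Kern-Isberner, C.~Beierle, G.~Brewka, Syntax splitting = relevance + independence: new postulates for nonmonotonic reasoning from conditional belief bases, KR 2020.

\bibitem[KLM90]{KLM90} S.~Kraus, D.~Lehmann, M.~Magidor, Nonmonotonic reasoning, preferential models and cumulative logics, Artificial Intelligence 44, 1990.

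\bibitem[KM91]{KM91} H.~Katsuno, A.~Mendelzon, On the difference between updating a knowledge base and revising it, KR 1991.

\bibitem[KPS59]{KPS59} C.~Kraft, J.~Pratt, A.~Seidenberg, Intuitive probability on finite sets, Annals of Mathematical Statistics 30, 1959.

\bibitem[MM20]{MM20} K.~Makarychev, Y.~Makarychev, Certified algorithms: worst-case analysis and beyond, ITCS 2020.

\bibitem[Piv14]{Piv14} M.~Pivato, Additive representation of separable preferences over infinite products, Theory and Decision 77, 2014.

\bibitem[Sch92]{Sch92} K.~Schlechta, Some results on classical preferential models, Journal of Logic and Computation 2, 1992.

\bibitem[Smi73]{Smi73} J.~H. Smith, Aggregation of preferences with variable electorate, Econometrica 41, 1973.

\bibitem[Spo88]{Spo88} W.~Spohn, Ordinal conditional functions: a dynamic theory of epistemic states, in: Causation in Decision, Belief Change, and Statistics, Kluwer, 1988.

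\bibitem[SSTW]{SSTW} F.~Sandomirskiy, P.~H. Sung, O.~Tamuz, B.~Wincelberg, A separability foundation for random coefficients logit, arXiv:2312.04827.

\bibitem[Win88]{Win88} M.~Winslett, Reasoning about action using a possible models approach, AAAI 1988.

\bibitem[YKP01]{YKP01} H.~Yaman, O.~E. Kara\c{s}an, M.~\c{C}. P{\i}nar, The robust spanning tree problem with interval data, Operations Research Letters 29, 2001.

\bibitem[You75]{You75} H.~P. Young, Social choice scoring functions, SIAM Journal on Applied Mathematics 28, 1975.

\end{thebibliography}

\end{document}
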